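\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Ass}{Assumption}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}
\newtheorem{Exa}[Lem]{Example}
\newcommand{\md}{\,\mathrm d}
\newcommand{\C}{\mathcal C}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}
\title[Optimal draw-down functions]{A level-set approach to the optimization of dividends until a generalized draw-down time, with a criterion for the optimality of de Finetti's solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Avram and Goreac proposed to maximize the barrier dividends of a spectrally negative Markov process over both the barrier and the draw-down function, under a bound on the draw-down area. Assuming that an optimum exists, they derived necessary conditions. They left open whether a diffusion can do better than under de Finetti's constant ruin level.

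For models with a $C^1$ hazard rate $\nu$, we prove that an optimum exists under a growth condition. When $\partial_2\nu$ is strictly decreasing in its first variable, we give a formula for the optimal draw-down function in terms of its two endpoints, and show that the optimality conditions are sufficient for given endpoints. This monotonicity holds for every diffusion with continuous coefficients, positive volatility and nonnegative drift. Without the growth or monotonicity conditions, we characterize the models in which de Finetti's solution is optimal for all data.

For geometric Brownian motion with drift $\alpha$, volatility $\sigma$ and discount rate $q$, de Finetti's solution can be improved for some data if and only if $\alpha>q$ and $\alpha^2>\sigma^2(\alpha-2q)$. In that case the optimum is unique and explicit for large area bounds, and the improvement factor tends to infinity as $\sigma\to0$.
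\end{abstract}
\maketitle
\tableofcontents

\section{A brief review of dividends optimization until a draw-down time}\label{s:rev}

{\bf Dividends until ruin}. Let $X$ be a time-homogeneous strong Markov process on $(l,\infty)$, $l\ge-\infty$, without positive jumps. Let $q>0$ be a discount rate, and let $T_{b,+}$, $T_{y,-}$ be the first passage times above $b$ and below $y$. In the framework of \cite{LLZ}, upward passage is described by the {\bf hazard rate}
\[
\nu(x,y)=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\Big(1-E_x\big[e^{-qT_{x+\varepsilon,+}};\,T_{x+\varepsilon,+}<T_{y,-}\big]\Big),
\]
which is nondecreasing in $y$. For a L\'evy process with scale function $W_q$ it equals $(W_q'/W_q)(x-y)$.

In de Finetti's barrier problem \cite{dF}, a company starts from $x$, pays out everything above $b$, and is ruined below $y$. Its expected discounted dividends are $e^{-j(x,y,b)}$, where
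\begin{equation}\label{j}
j(x,y,b)=\int_x^b\nu(t,y)\md t+\log\nu(b,y).
\end{equation}
See \cite{SLG} for diffusions and \cite{APP,Lo08} for L\'evy processes.

{\bf Generalized draw-down stopping}. Following Az\'ema and Yor \cite{AY}, one may let the ruin level depend on the running maximum $\overline X$, and stop when $\overline X-X>d(\overline X)$. We call $d$ the {\bf draw-down function} and
\[
\ell(t)=t-d(t)
\]
its {\bf floor}. Starting from $X_0=\overline X_0=a$, the dividends become $e^{-J(b,d)}$, with
\begin{equation}\label{J}
J(b,d)=\int_a^b\nu(t,\ell(t))\md t+\log\nu(b,\ell(b));
\end{equation}
see \cite{Le}, \cite[Thm.~2.1]{ALL} and \cite[Sec.~3]{AG}. Dividends under a prescribed $d$ were studied for L\'evy processes in \cite{AVZ,WZ}. As in \cite{AG}, we consider barrier policies only, and all our statements concern the functional \eqref{J}.

{\bf Optimizing the draw-down function}. Avram and Goreac \cite{AG} minimize \eqref{J} over $b$ and $d$, with bounds on $d(a)$ and on $\int_a^bd$. Their Theorem~1 assumes that $\nu$ is twice differentiable and that an optimal pair exists. It then obtains from Pontryagin's principle three possible local behaviors: $d'=1$, $d'=0$, or the structure equation $\partial_2\nu(t,\ell(t))=r$, where $r$ is a multiplier. It does not say which behaviors occur, in what order, or whether a solution of these conditions is optimal.

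They also show that a constant floor is optimal for L\'evy processes, and leave open whether it can be improved for diffusions. We know of no later work on these questions.

{\bf Results}. We work under the $C^1$ Assumption~\ref{A} below.
\begin{enumerate}
\item Theorem~\ref{T1} proves existence under a growth condition (G). Under a monotonicity condition (M), it gives the optimal $d$ by a formula in its two endpoints, and proves sufficiency for given endpoints. What remains is a minimization over three real numbers.
\item Theorem~\ref{T2} gives a necessary and sufficient condition for de Finetti's solution to be optimal for all data. It needs neither (G) nor (M), and contains the optimality of constant floors in the L\'evy case.
\item Theorem~\ref{T3} answers the open question of \cite{AG} for their own example, geometric Brownian motion. It identifies exactly the parameters for which the constant floor can be improved, and the floors that improve it.
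\end{enumerate}

{\bf Methods}. Optimizing a monotone function one level set at a time is a familiar device in isotonic regression and submodular optimization \cite{JMZ,Ba}. It is related to Miele's use of Green's theorem for problems linear in the control \cite{Mi,Se}. We also use the monotone selection argument of Topkis \cite{To} and the envelope argument of Danskin \cite{Da}. We prove the versions that we need.

{\bf Contents}. Section~\ref{s:ex} states the variational problem and proves existence. Section~\ref{s:sol} solves it for given endpoints. Section~\ref{s:dF} gives the criterion for de Finetti's solution. Section~\ref{s:dif} checks the assumptions for diffusions and for a class of jump processes, and Section~\ref{s:gbm} treats geometric Brownian motion.

\section{The variational problem with a bound on the draw-down area: existence of an optimal pair}\label{s:ex}

The {\bf data} are $a>l$, $d_0\in(0,a-l)$ and $K\in(0,\infty)$. Put $y_0=a-d_0$. For $b\ge a$, let $\C_b$ be the convex set of Lipschitz functions $d$ on $[a,b]$ with
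\[
0\le d(a)\le d_0,\qquad 0\le d'\le1\quad\text{a.e.}
\]
Thus $d$ and $\ell$ are nondecreasing, and $y_0\le\ell(t)\le t$. The problem of \cite[Sec.~4--5]{AG} is
\begin{equation}\label{P}\tag{P}
\text{minimize }J(b,d)\quad\text{over }b\ge a,\ d\in\C_b,\quad A(b,d):=\int_a^bd(t)\md t\le K.
\end{equation}
Pairs satisfying these constraints are {\bf admissible}. Admissible pairs with $\ell\equiv y_0$ are {\bf de Finetti pairs}.

\begin{Ass}\label{A}
The function $\nu:\{l<y\le x\}\to(0,\infty]$ is continuous and nondecreasing in $y$, and one of the following holds.
\begin{itemize}
\item[(U)] $\nu$ is finite and $C^1$ on $\{y<x\}$, and $\int_y^{y+1}\nu(t,y)\md t=\infty$ for all $y$.
\item[(B)] $\nu$ is finite and $C^1$ on $\{y\le x\}$.
\end{itemize}
\end{Ass}

The two cases are typical of unbounded and bounded variation, respectively. Assumption~\ref{A} is in force throughout, and we write
\[
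g=\partial_2\nu\ge0.
\]
In case (U) we have $\nu(a,a)=\infty$. Also, $d(a)=0$ forces $\ell\ge a$, and hence $J=\infty$. So in case (U) a pair of finite cost has $d(a)>0$. In both cases, therefore, $\nu$ is $C^1$ along the floor of a pair of finite cost and along all uniformly close floors.

For existence we use the growth condition
\begin{equation}\tag{G}
\lim_{x\to\infty}\Big(\int^x\nu(t,t-\delta)\md t+\log\nu(x,x-\delta)\Big)=\infty\quad\text{for every }\delta>0.
\end{equation}
It says that, under a constant draw-down, the dividends tend to zero as the barrier tends to infinity.

\begin{Lem}\label{l:ex}
Under {\rm(G)}, problem \eqref{P} has an optimal pair.
\end{Lem}

\begin{proof}
The pair $b=a$, $d(a)=d_0$ has finite cost. For any admissible pair,
\[
d(b)^2=d(a)^2+2\int_a^bd(t)d'(t)\md t\le d_0^2+2K=:\bar\delta^{\,2}.
\]
Set $\underline\nu(t)=\nu(t,\max(y_0,t-\bar\delta))$. Then $J(b,d)\ge\int_a^b\underline\nu+\log\underline\nu(b)$, and the right side tends to infinity with $b$ by (G). Hence a minimizing sequence $(b_n,d_n)$ has bounded $b_n$.

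Extend each $d_n$ by a constant beyond $b_n$. By the Arzel\`a--Ascoli theorem, along a subsequence $b_n\to b$ and $d_n\to d$ uniformly. The limit is admissible. Fatou's lemma and the continuity of $\nu$ give $J(b,d)\le\liminf J(b_n,d_n)$.
\end{proof}

\begin{Rem}
Some growth condition is needed. For $X_t=ae^{\alpha t}$ with $a>0$ and $\alpha>q$, we have $\nu(x,y)=q/(\alpha x)$, and $J(b,0)\to-\infty$ as $b\to\infty$.
\end{Rem}

\section{Solving the variational problem by level sets}\label{s:sol}

\subsection{Optimality conditions with an explicit multiplier}
Define
\begin{equation}\label{rho}
\rho(b,y)=-\frac{\partial_bj(x,y,b)}{b-y}=-\frac1{b-y}\Big(\nu+\frac{\partial_1\nu}{\nu}\Big)(b,y),\qquad y<b,
\end{equation}
and put $\rho(b,b)=0$. This is the decrease in cost, per unit of area, obtained by raising the barrier. To a pair $(b,d)$ of finite cost we attach
\begin{equation}\label{lam}
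y=\ell(b),\qquad r=\rho(b,y),\qquad
\lambda(t)=\frac g\nu(b,y)+\int_t^b\big(g(s,\ell(s))-r\big)\md s.
\end{equation}

\begin{Lem}\label{l:nec}
Let $(b,d)$ be optimal, with $b>a$. Then
\begin{gather}
r\ge0,\qquad r\,(K-A(b,d))=0,\label{c1}\\
d'=1\text{ a.e. on }\{\lambda>0\},\qquad d'=0\text{ a.e. on }\{\lambda<0\},\label{c2}\\
\lambda(a)>0\Rightarrow d(a)=d_0,\qquad\lambda(a)<0\Rightarrow d(a)=0.\label{c3}
\end{gather}
If $g(b,y)>0$, the floor is constant near $b$.
\end{Lem}

\begin{proof}
We begin with the last claim. Let $e$ equal $d$ on $[a,b-\varepsilon]$ and have slope $1$ afterwards. Put $\theta=e(b)-d(b)\in[0,\varepsilon]$. Since $e\ge d$ and $g(b,y)>0$, for small $\varepsilon$ we have
\[
J(b,e)\le J(b,d)-c\theta,\qquad A(b,e)\le K+\varepsilon\theta,
\]
with $c>0$ independent of $\varepsilon$. The function $Ke/(K+\varepsilon\theta)$ is admissible, and its cost exceeds $J(b,e)$ by at most $C\varepsilon\theta$, with $C$ independent of $\varepsilon$. Optimality forces $\theta=0$ for small $\varepsilon$, as claimed.

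Now take any $e\in\C_b$ and $\omega\in\mathbb R$, and extend $d$ and $e$ beyond $b$ with slope $1$. Along the pairs $(b+\varepsilon\omega,\,d+\varepsilon(e-d))$, the right derivatives of $J$ and $A$ at $\varepsilon=0$ are
\begin{align*}
\dot J&=\omega\Big(\nu+\frac{\partial_1\nu}\nu\Big)(b,y)-\int_a^bg(t,\ell(t))\,(e-d)(t)\md t-\frac g\nu(b,y)\,(e-d)(b),\\
\dot A&=\omega\,d(b)+\int_a^b(e-d)(t)\md t.
\end{align*}
The displacement $\ell(b+\varepsilon\omega)-y$ does not appear in $\dot J$. Indeed, it vanishes for small $\varepsilon$ if $g(b,y)>0$. If $g(b,y)=0$, it is $O(\varepsilon)$ and contributes $o(\varepsilon)$.

If $A(b,d)<K$, then $\dot J\ge0$ for all $\omega$ and $e$, which gives $r=0$. If $A(b,d)=K$, then $d(b)>0$, and $\dot J\ge0$ whenever $\dot A<0$. Taking $e=d$ and $\omega<0$ gives $r\ge0$. Moreover, $\dot J+r\dot A$ does not depend on $\omega$, and we may vary $\omega$ so that $\dot A\uparrow0$.

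In both cases \eqref{c1} holds and $\dot J+r\dot A\ge0$. After an integration by parts, this inequality reads
\[
\lambda(a)\,(e-d)(a)+\int_a^b\lambda(t)\,(e-d)'(t)\md t\le0\qquad\text{for all }e\in\C_b.
\]
Since $e(a)\in[0,d_0]$ and $e'\in[0,1]$ can be chosen independently, \eqref{c2} and \eqref{c3} follow.
\end{proof}

\begin{Rem}
These are the conditions of \cite[Thm.~1]{AG}, whose costate is $g/\nu-\lambda$. Their structure equation $g=r$ holds a.e.\ on $\{\lambda=0\}$. The proof above needs only one derivative of $\nu$, and it shows that the maximum principle holds in normal form.
\end{Rem}

\subsection{The optimal draw-down function with given endpoints}
Fix a barrier $b$, an initial floor $y_1$ and a terminal floor $y$ such that
\begin{equation}\label{tri}
y_0\le y_1\le y,\qquad0\le\delta_1:=a-y_1\le\delta_2:=b-y,
\end{equation}
with $\delta_1>0$ in case (U). We assume in this subsection that
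\begin{equation}\tag{M}
\begin{gathered}
x\mapsto g(x,s)\text{ is strictly decreasing on }[a,b]\cap(s,\infty),\\
\text{for every }s\ge y_0.
\end{gathered}
\end{equation}
We do not assume that $\nu$ is convex in $y$, so $J(b,\cdot)$ need not be convex.

Put $r=\rho(b,y)$. For each draw-down level $\delta\in(\delta_1,\delta_2)$, define
\begin{equation}\label{S}
\begin{gathered}
G_\delta(s)=\int_{y_1}^s\big(g(z+\delta,z)-r\big)\md z,\\
S(\delta)=\text{the largest minimizer of $G_\delta$ on }[y_1,y].
\end{gathered}
\end{equation}
Our candidate is the function that leaves the level $\delta$ when its floor equals $S(\delta)$:
\begin{equation}\label{D}
D_{y_1,y,b}(t)=\delta_1+\Leb\{\delta\in(\delta_1,\delta_2):\ \delta+S(\delta)<t\},\qquad a\le t\le b.
\end{equation}

\begin{Lem}\label{l:lev}
Assume {\rm(M)}. Let $\mathcal E$ be the set of $e\in\C_b$ with $e(a)=\delta_1$ and $e(b)=\delta_2$, and let $D=D_{y_1,y,b}$.
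\begin{enumerate}
\item $D$ belongs to $\mathcal E$, and is the unique minimizer of $J(b,\cdot)+rA(b,\cdot)$ on $\mathcal E$.
\item If $d\in\mathcal E$ satisfies \eqref{c2}, then $d=D$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Let $\delta<\delta'$. By (M), $G_{\delta'}-G_\delta$ is strictly decreasing. So for $s<S(\delta)$,
\[
G_{\delta'}(S(\delta))-G_{\delta'}(s)<G_\delta(S(\delta))-G_\delta(s)\le0,
\]
and $s$ does not minimize $G_{\delta'}$. Hence $S$ is nondecreasing. It follows that the set $\{\delta:t\le\delta+S(\delta)<t'\}$ has diameter at most $t'-t$, so $D$ is nondecreasing and $1$-Lipschitz. Since $a<\delta+S(\delta)<b$, we get $D\in\mathcal E$.

For $e\in\mathcal E$ and $\delta\in(\delta_1,\delta_2)$, put
\[
T_e(\delta)=\max\{t:e(t)\le\delta\},\qquad S_e(\delta)=T_e(\delta)-\delta.
\]
Then $S_e(\delta)$ is the floor of $e$ at $T_e(\delta)$, so it lies in $[y_1,y]$. Also $e(t)>\delta$ if and only if $t>T_e(\delta)$. Therefore $e$ is given by \eqref{D} with $S_e$ in place of $S$. For $e=D$ we have $S_D(\delta)=S(\delta+)$, which equals $S(\delta)$ outside a countable set.

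Next, write
\begin{multline*}
\nu(t,t-e(t))+re(t)=\nu(t,t-\delta_1)+r\delta_1\\
-\int_{\delta_1}^{\delta_2}\mathbf 1_{\{t>T_e(\delta)\}}\big(g(t,t-\delta)-r\big)\md\delta.
\end{multline*}
Subtract the same identity for $D$ and integrate in $t$. The terminal costs agree, so Fubini's theorem gives
\[
(J+rA)(b,e)-(J+rA)(b,D)=\int_{\delta_1}^{\delta_2}\big[G_\delta(S_e(\delta))-G_\delta(S(\delta))\big]\md\delta\ge0.
\]
By the first paragraph, every minimizer of $G_\delta$ lies in $[S(\delta-),S(\delta)]$. The minimizer is thus unique for all but countably many $\delta$. Equality therefore forces $S_e=S$ a.e., that is, $e=D$.

(2) Let $\lambda_-=\min(\lambda,0)$. By \eqref{c2}, $\ell'=0$ a.e.\ on $\{\lambda>0\}$ and $\ell'=1$ a.e.\ on $\{\lambda<0\}$. On $\{\lambda=0\}$ we have $\lambda'=\lambda_-'=0$ a.e. Hence
\begin{equation}\label{cal}
\big(g(t,\ell(t))-r\big)\ell'(t)=-\lambda'(t)\ell'(t)=-\lambda_-'(t)\quad\text{a.e.}
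\end{equation}
Fix $\delta\in(\delta_1,\delta_2)$, and put $T=T_d(\delta)\in(a,b)$ and $s_0=S_d(\delta)=\ell(T)$. If $\lambda(T)<0$, then $d$ would be constant near $T$, contradicting the definition of $T$. So $\lambda_-(T)=0$.

For $t>T$ we have $\ell(t)+\delta<t$, and (M) gives $g(\ell(t)+\delta,\ell(t))>g(t,\ell(t))$. For $t\le T$ the reverse weak inequalities hold. Given $s\in[y_1,y]$, choose $t_s$ with $\ell(t_s)=s$. Whichever side of $T$ it lies on, the substitution $z=\ell(t)$ and \eqref{cal} give
\begin{align*}
G_\delta(s)-G_\delta(s_0)&=\int_T^{t_s}\big(g(\ell(t)+\delta,\ell(t))-r\big)\ell'(t)\md t\\
&\ge\int_T^{t_s}\big(g(t,\ell(t))-r\big)\ell'(t)\md t=-\lambda_-(t_s)\ge0.
\end{align*}
The first inequality is strict when $s>s_0$. So $s_0$ is the largest minimizer of $G_\delta$. Thus $S_d=S$ and $d=D$.
\end{proof}

The three lemmas yield our main result.

\begin{Thm}\label{T1}
Let Assumption~\ref{A} hold.
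\begin{enumerate}
\item Under {\rm(G)}, problem \eqref{P} has an optimal pair.
\item Every optimal pair $(b,d)$ with $b>a$ satisfies \eqref{c1}--\eqref{c3}, with the multiplier $r=\rho(b,\ell(b))$.
\item If $(b,d)$ is optimal and {\rm(M)} holds on $[a,b]$, then $d=D_{\ell(a),\ell(b),b}$.
\item Conversely, let {\rm(M)} hold on $[a,b]$, and let $(b,d)$ be an admissible pair of finite cost satisfying \eqref{c1} and \eqref{c2}. Then it is strictly better than every other admissible pair with the same $b$, $d(a)$ and $d(b)$.
\end{enumerate}
In particular, under {\rm(G)}, and {\rm(M)} for every $b$, the value of \eqref{P} is the minimum of $J(b,D_{y_1,y,b})$ over the triples \eqref{tri} with $A(b,D_{y_1,y,b})\le K$.
\end{Thm}

\begin{proof}
Parts (1) and (2) are Lemmas~\ref{l:ex} and~\ref{l:nec}. Part (3) is trivial if $b=a$, and otherwise follows from (2) and Lemma~\ref{l:lev}(2). In (4), Lemma~\ref{l:lev} and \eqref{c1} give, for any competitor $e\ne d$,
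\[
J(b,e)-J(b,d)>r\big(A(b,d)-A(b,e)\big)=r\big(K-A(b,e)\big)\ge0.
\]
The last claim follows from (1), (3) and the fact that $D_{y_1,y,b}\in\C_b$.
\end{proof}

\section{Beyond the L\'evy case: when is de Finetti's solution optimal?}\label{s:dF}

Start from $x$ with a constant floor $y<x$. An area $k$ is then used up at the barrier
\[
\bar b(x,y,k)=y+\sqrt{(x-y)^2+2k},\qquad\text{and}\qquad\partial_y\bar b=\frac{\bar b-x}{\bar b-y}.
\]
For $l<y<x\le b$, put
\begin{equation}\label{Lam}
\Lambda(x,y,b)=\frac g\nu(b,y)+\int_x^bg(t,y)\md t-(b-x)\rho(b,y).
\end{equation}
By \eqref{j} and \eqref{rho}, $\Lambda$ is the marginal cost of raising the floor and spending the saved area on a higher barrier:
\begin{equation}\label{env}
\frac{\partial}{\partial y}\Big[j\big(x,y,\bar b(x,y,k)\big)\Big]=\Lambda\big(x,y,\bar b(x,y,k)\big).
\end{equation}
Call $(x,y,b)$, with $l<y<x<b$, a {\bf record} if $j(x,y,b)\le j(x,y,b')$ for all $b'\in[x,b]$. In words, no lower barrier does better. It turns out that this single perturbation, tested at records, decides global optimality.

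\begin{Thm}\label{T2}
Under Assumption~\ref{A}, the following are equivalent.
\begin{enumerate}
\item For all data $(a,d_0,K)$, some de Finetti pair is optimal in \eqref{P}.
\item $\Lambda(x,y,b)\ge0$ at every record.
\end{enumerate}
When they hold, the best de Finetti pair remains optimal if $d$ is no longer required to be nondecreasing. That is, it is optimal among all barriers and all nondecreasing floors with $y_0\le\ell(t)\le t$ and area at most $K$.
\end{Thm}

\begin{proof}
$(1)\Rightarrow(2)$. Given a record, take $a=x$, $d_0=x-y$ and $K=\int_x^b(t-y)\md t$. The best de Finetti pair costs $j(x,y,b)$. For small $\varepsilon>0$, the constant floor $y+\varepsilon$ with barrier $\bar b(x,y+\varepsilon,K)$ is admissible, so it costs at least as much. Now apply \eqref{env}.

$(2)\Rightarrow(1)$. The best cost with the constant floor $y$ and area bound $k$ is
\[
U(x,y,k)=\min_{0\le\kappa\le k}j\big(x,y,\bar b(x,y,\kappa)\big).
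\]
It is continuous and nonincreasing in $k$, and by \eqref{env} it is locally Lipschitz in $y\in(l,x)$.

Let $y$ be a point of differentiability, and let $\kappa$ be a minimizer there. The function $j(x,\cdot,\bar b(x,\cdot,\kappa))-U(x,\cdot,k)$ has a minimum at $y$, so $\partial_yU=\Lambda(x,y,\bar b(x,y,\kappa))$. If $\kappa>0$, this is the value of $\Lambda$ at a record. If $\kappa=0$, it equals $(g/\nu)(x,y)\ge0$. Hence $U$ is nondecreasing in $y$.

Now take any barrier $b$ and any floor $\ell$ as in the last sentence of the theorem. For $0\le i\le n$, put
\[
t_i=a+\tfrac in(b-a),\qquad z_i=\max\big(y_0,\ell(t_i)-\tfrac1n\big),\qquad k_i=\sum_{i'=i}^{n-1}\int_{t_{i'}}^{t_{i'+1}}(t-z_{i'})\md t.
\]
The $z_i$ are nondecreasing, $z_i<t_i$, and $z_i\le\ell$ on $[t_i,b]$. Restricting first to barriers at or above $t_{i+1}$, and then using the monotonicity of $\nu$ and $U$ in $y$, we obtain
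\begin{align*}
U(t_i,z_i,k_i)&\le\int_{t_i}^{t_{i+1}}\nu(t,z_i)\md t+U(t_{i+1},z_i,k_{i+1})\\
&\le\int_{t_i}^{t_{i+1}}\nu(t,\ell(t))\md t+U(t_{i+1},z_{i+1},k_{i+1}).
\end{align*}
Also $U(b,z_n,0)\le\log\nu(b,\ell(b))$. Summing over $i$ gives
\[
U(a,y_0,k_0)\le U(a,z_0,k_0)\le J(b,d).
\]
As $n\to\infty$, $k_0\to A(b,d)\le K$. Hence $U(a,y_0,K)\le J(b,d)$.
\end{proof}

\begin{Cor}\label{c:dF}
If $(\partial_1+\partial_2)(1/\nu)\le1$ on $\{y<x\}$, then a de Finetti pair is optimal for all data.
\end{Cor}

\begin{proof}
The hypothesis is equivalent to $(b-y)\rho(b,y)\le(g/\nu)(b,y)$. Since $0\le b-x\le b-y$ and $g\ge0$, we get $\Lambda\ge0$.
\end{proof}

For L\'evy processes the left side of this hypothesis is zero, and we recover the optimality of constant floors found in \cite[Sec.~6]{AG}.

\section{Optimal draw-down for diffusions and for exponentials of L\'evy processes}\label{s:dif}

Let $\mathrm dX_t=\mu(X_t)\md t+\sigma(X_t)\md B_t$, where $\mu$ and $\sigma>0$ are continuous on $(l,\infty)$. Put $h=\mu/\sigma^2$. Let $W(\cdot,y)$ solve
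\[
W''+2hW'=\frac{2q}{\sigma^2}W,\qquad W(y,y)=0,\quad W'(y,y)=1,
\]
where primes refer to the first variable. Then $\nu=W'/W$; see \cite[Sec.~4.2]{ALL}. The function $W'e^{2\int h}$ increases as long as $W>0$, so $W$ and $W'$ are positive for $x>y$. Writing $W$ in a basis of $C^2$ solutions shows that Assumption~\ref{A} holds, in case (U).

The function $\partial_2W(\cdot,y)$ solves the same equation and equals $-1$ at $y$. Abel's formula for its Wronskian with $W$ gives
\begin{equation}\label{gd}
g(x,y)=\frac{e^{-2\int_y^xh}}{W(x,y)^2}>0,\qquad\partial_1\log g(x,y)=-2\big(h(x)+\nu(x,y)\big).
\end{equation}
So {\bf (M) holds whenever $\mu\ge0$ on $[a,b]$}. For $v=1/\nu$, the equation for $W$ also gives
\begin{equation}\label{ric}
\partial_1v=1+2hv-\frac{2q}{\sigma^2}v^2,\quad v(y,y)=0,\qquad
\rho(b,y)=\frac{2\big(\mu(b)-qv(b,y)\big)}{\sigma^2(b)\,(b-y)}.
\end{equation}

\begin{Cor}\label{c:dif}
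For such a diffusion the following hold.
\begin{enumerate}
\item If $\limsup_{x\to\infty}h(x)<\infty$, an optimal pair exists.
\item If $h$ and $\sigma$ are nonincreasing, a de Finetti pair is optimal for all data.
\item Suppose that $\mu\ge0$ on $[a,x]$ whenever $x>a$ and $\mu(x)>0$. Then every optimal pair satisfies $d=D_{\ell(a),\ell(b),b}$.
\item In the setting of {\rm(3)}, let $h$ be $C^1$, put $Q=2q/\sigma^2+h^2+h'$, and let $(b,d)$ be optimal with $b>a$.
\begin{enumerate}
\item If $Q$ is nondecreasing, then $d$ consists of three affine pieces, some possibly empty, with slopes $1,0,1$ in this order.
\item If $Q$ is strictly decreasing, then $\lambda\ge0$, and $\{\lambda=0\}$ is empty or an interval $[t_1,t_2]\subset[a,b)$. The floor is constant unless $t_1<t_2$. In that case it is constant on $[a,t_1]$ and on $[t_2,b]$, and it solves $g(t,\ell(t))=r$ on $[t_1,t_2]$.
\end{enumerate}
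\end{enumerate}
\end{Cor}

\begin{proof}
(1) If $h\le C$ near infinity, with $C>0$, then \eqref{ric} gives $v(x,x-\delta)\le(e^{2C\delta}-1)/(2C)$ for large $x$. This implies (G).

(2) Comparison of solutions in \eqref{ric} gives $v(x+s,y+s)\le v(x,y)$ for $s>0$. Apply Corollary~\ref{c:dF}.

(3) If $b>a$, then $r\ge0$ and \eqref{ric} give $\mu(b)>0$. So $\mu\ge0$ on $[a,b]$, and Theorem~\ref{T1}(3) applies.

(4) By \eqref{gd}, the function $f_z(\delta)=g(z+\delta,z)^{-1/2}$ solves
\[
f_z''=Q(z+\cdot)f_z,\qquad f_z(0)=0,\quad f_z'(0)=1.
\]
By Sturm's comparison theorem, $z\mapsto g(z+\delta,z)$ is nonincreasing in case (a) and strictly increasing in case (b).

In case (a), $G_\delta$ is concave, so $S(\delta)\in\{y_1,y\}$. Since $S$ is nondecreasing, \eqref{D} has the stated form.

In case (b), note that $\lambda(b)>0$, and that $\lambda(a)\ge0$ by \eqref{c3}, because $d(a)>0$. On a component of $\{\lambda<0\}$, $d$ is constant, so $\lambda'=r-g(t,t-d)$ decreases. Then $\lambda$ is concave there and vanishes at both ends, which is impossible. Thus $\lambda\ge0$.

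On a component of $\{\lambda>0\}$, $\ell$ is constant, so $\lambda$ is convex by (M). It cannot vanish at both ends, so the zero set is connected. The remaining claims follow from \eqref{c2} and $\lambda'=r-g(t,\ell(t))$.
\end{proof}

\begin{Exa}
Parts (1) and (3) apply to geometric Brownian motion, the Feller branching diffusion with immigration, and the logistic diffusion. Part (2) applies to the mean-reverting Ornstein--Uhlenbeck process.
\end{Exa}

\begin{Exa}
Let $X=e^Z$, where $Z$ is a spectrally negative L\'evy process of unbounded variation with a completely monotone jump density. By \cite{Lo09}, its scale function is $W_q(z)=ce^{\Phi z}-f(z)$, with $c,\Phi>0$ and $f$ completely monotone.

Then $w(z)=e^{-\Phi z}W_q(z)$ is a Bernstein function with $w(0)=0$. Hence $n=W_q'/W_q=\Phi+w'/w$ is completely monotone and not integrable at $0$. We have
\[
\nu(x,y)=\frac{n(\log(x/y))}x,\qquad g(x,y)=\frac{-n'(\log(x/y))}{xy}.
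\]
So (U) and (M) hold, and (G) holds because $x\nu(x,x-\delta)\to\infty$. All of Theorem~\ref{T1} applies.
\end{Exa}

\section{Geometric Brownian motion: solutions which improve the classic one}\label{s:gbm}

\subsection{The marginal cost of raising the floor}
Let $\mathrm dX_t=\alpha X_t\md t+\sigma X_t\md B_t$ on $(0,\infty)$, with $\alpha\in\mathbb R$ and $\sigma>0$. Let $p>0>-m$ be the roots of $\frac{\sigma^2}2z(z-1)+\alpha z=q$, and put $\Delta=p+m$. Then
\begin{equation}\label{ng}
\nu(x,y)=\frac px+\frac{\Delta y^\Delta}{x(x^\Delta-y^\Delta)},\qquad
g(x,y)=\frac{\Delta^2(xy)^{\Delta-1}}{(x^\Delta-y^\Delta)^2},\qquad
Q(x)=\frac{\Delta^2-1}{4x^2},
\end{equation}
and
\[
e^{-j(x,y,b)}=x^pb^{1-p}\,\frac{1-(y/x)^\Delta}{p+m(y/b)^\Delta}.
\]
By scaling, $\rho(b,y)=b^{-2}\rho(1,y/b)$ and $\Lambda(x,y,b)=b^{-1}\Lambda(x/b,y/b,1)$. For $0<\eta<x<1$, differentiating $j$ gives
\begin{align}
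\rho(1,\eta)&=\frac1{1-\eta}\Big(1-p+\frac{m\Delta\eta^\Delta}{p+m\eta^\Delta}\Big),\label{rg}\\
\Lambda(x,\eta,1)&=\frac{\Delta\eta^{\Delta-1}}{x^\Delta-\eta^\Delta}+\frac{m\Delta\eta^{\Delta-1}}{p+m\eta^\Delta}-(1-x)\rho(1,\eta).\label{Lg}
\end{align}
The decisive condition is $p<1<\Delta$. Since $\Delta^2=1+4\sigma^{-4}\big(\alpha^2-\sigma^2(\alpha-2q)\big)$, it is equivalent to
\begin{equation}\label{star}
\alpha>q\qquad\text{and}\qquad\alpha^2>\sigma^2(\alpha-2q).
\end{equation}

\begin{Lem}\label{l:sign}
\begin{enumerate}
\item If \eqref{star} fails, then $\Lambda(x,\eta,1)>0$ for all $0<\eta<x<1$.
\item If \eqref{star} holds, then $\Lambda(x,\eta,1)$ has the sign of $\eta-\zeta(x)$, where $\zeta$ is continuous on $[0,1]$, $\zeta(0)=\zeta(1)=0$, and $0<\zeta(x)<x$ for $0<x<1$.
\end{enumerate}
\end{Lem}

\begin{proof}
(1) Since $0<1-x<1-\eta$, formulas \eqref{rg} and \eqref{Lg} give
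\[
\Lambda(x,\eta,1)>\frac{\Delta\eta^{\Delta-1}}{1-\eta^\Delta}-\max(1-p,0).
\]
This is positive if $p\ge1$. If $\Delta\le1$, concavity gives $1-\eta^\Delta\le\Delta\eta^{\Delta-1}(1-\eta)$, so the first term exceeds $1$.

(2) Put $c_1=p(1-p)\in(0,\frac14]$ and $c_2=m(m+1)<\Delta(\Delta+1)$. Collecting terms in \eqref{Lg},
\[
\Lambda(x,\eta,1)=\frac{(1-x)(N-c_1)}{(1-\eta)(p+m\eta^\Delta)},
\]
where
\[
N=\eta^{\Delta-1}(P-c_2\eta),\qquad P=\frac{\Delta(1-\eta)(p+mx^\Delta)}{(1-x)(x^\Delta-\eta^\Delta)}.
\]
We have $N\to0$ as $\eta\downarrow0$, and $N\to\infty$ as $\eta\uparrow x$. We show that $\partial_\eta N>0$ wherever $N=c_1$.

Set
\[
u=1-x,\qquad w=\frac\eta x,\qquad H=\frac\Delta{1-w^\Delta},\qquad E=H(1-\eta)-1.
\]
Then $H>\Delta$, and $H(1-w)\ge1$ by Bernoulli's inequality. Since $1-\eta=(1-w)+wu$ and $p+mx^\Delta\ge\Delta x^\Delta$,
\begin{equation}\label{EP}
E\ge\Delta wu,\qquad P\ge\frac{\Delta H(1-\eta)}u=\frac{\Delta(1+E)}u.
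\end{equation}
Consequently
\begin{equation}\label{low}
P-c_2\eta\ge\frac\Delta u+\Delta^2w-\Delta(\Delta+1)wx\ge\Delta\Big(\frac1{1-x}-x\Big)\ge\Delta.
\end{equation}

Suppose now that $N=c_1$, and write $n=\Delta-1>0$. By \eqref{low}, $\eta^n\le1/(4\Delta)$. On the other hand $(1+2/n)^n<4\Delta$, because the left side is at most $3$ for $n\le1$ and is always less than $e^2<8$. Hence $\eta<n/(n+2)$, which means $\Delta(1-\eta)-1>\eta$. So $E>\eta$. Together with \eqref{EP}, this gives
\[
E=xE+uE>(\Delta+1)\eta u.
\]
Differentiating $N$ and using \eqref{EP} once more,
\[
\eta^{2-\Delta}\,\partial_\eta N=\frac{PE}{1-\eta}-\Delta c_2\eta\ge\frac{\Delta^2E}u-\Delta c_2\eta>\Delta\eta\big(\Delta(\Delta+1)-c_2\big)>0.
\]

Thus $N=c_1$ has exactly one root $\zeta(x)\in(0,x)$, and $N-c_1$ changes sign there from negative to positive. The root is continuous in $x$ by the implicit function theorem. It tends to $0$ as $x\to0$ because $\zeta(x)<x$, and as $x\to1$ by \eqref{low}.
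\end{proof}

\subsection{The optimal floor}
Assume \eqref{star}. By \eqref{ng}, $g(t,\cdot)$ increases strictly from $0$ to $\infty$ on $(0,t)$. So for $r>0$ the structure equation $g(t,L)=r$ has a unique solution $L=L_r(t)$. Its graph is the curve
\[
\big(t,L_r(t)\big)=\frac{\Delta}{2\sqrt r\,\sinh(\Delta z)}\,\big(e^{z},e^{-z}\big),\qquad z>0.
\]
Here $g$ is strictly decreasing in its first variable, since $\alpha>0$. It is strictly increasing along diagonals, since $Q$ is strictly decreasing. Hence $L_r(t)$ and $t-L_r(t)$ are both strictly increasing.

For $b>a$, define
\begin{equation}\label{lb}
\begin{gathered}
Y(b)=\max\Big(y_0,\ b\max_{a/b\le x\le1}\zeta(x)\Big),\qquad r_b=\rho(b,Y(b))>0,\\
\ell_b(t)=\max\big(y_0,\ \min(Y(b),L_{r_b}(t))\big).
\end{gathered}
\end{equation}
Then $t-\ell_b(t)$ belongs to $\C_b$.

Finally, let $\eta_*=\max\zeta=\zeta(x_*)$ and $\rho_*=\rho(1,\eta_*)$. The function $\Lambda(\cdot,\eta_*,1)$ is nonnegative on $(\eta_*,1)$ and vanishes at the interior point $x_*$. So its derivative $\rho_*-g(\cdot,\eta_*)$ vanishes there. Thus $L_{\rho_*}(x_*)=\eta_*$, and $x_*$ is unique. These three constants depend only on $p$ and $m$. Put
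\[
b_1=\max\Big(\frac a{x_*},\frac{y_0}{\eta_*}\Big),\qquad K_1=\int_a^{b_1}(t-y_0)\md t.
\]

\begin{Thm}\label{T3}
For geometric Brownian motion, \eqref{P} has an optimal pair for all data $0<d_0<a$, $K>0$. Moreover:
\begin{enumerate}
\item A de Finetti pair is optimal for all data if and only if \eqref{star} fails.
\item Under \eqref{star}, every optimal pair has $b>a$ and floor $\ell_b$, and $b$ solves the scalar equation
\begin{equation}\label{area}
\int_a^b\big(t-\ell_b(t)\big)\md t=K.
\end{equation}
\item Under \eqref{star}, if $K>K_1$, then \eqref{area} has exactly one solution and the optimal pair is unique. Its floor is
\begin{equation}\label{big}
\ell(t)=\max\Big(y_0,\ b\min\big(\eta_*,L_{\rho_*}(t/b)\big)\Big),
\end{equation}
and it is strictly better than every admissible pair with a constant floor.
\item Fix $\alpha>q$ and the data. The ratio of the optimal dividends to the best dividends with a constant floor tends to infinity as $\sigma\downarrow0$.
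\end{enumerate}
\end{Thm}

\begin{proof}
Existence follows from Corollary~\ref{c:dif}(1).

(1) If \eqref{star} fails, apply Lemma~\ref{l:sign}(1) and Theorem~\ref{T2}. If it holds, then $\rho>0$ by \eqref{rg}, so $j$ is strictly decreasing in $b$ and every triple is a record. By Lemma~\ref{l:sign}(2), $\Lambda$ takes negative values, and Theorem~\ref{T2} applies again.

(2) Let $(b,d)$ be optimal. Since $j(a,y_0,\cdot)$ is strictly decreasing, $b>a$. Since $r>0$, the area equals $K$ by \eqref{c1}. Corollary~\ref{c:dif}(4b) leaves two cases.

\emph{The floor is constant, equal to $y$.} Then $\Lambda(\cdot,y,b)=\lambda\ge0$ on $[a,b]$. If $y>y_0$, then \eqref{c3} gives $\lambda(a)=0$. Hence $\lambda'(a)=r-g(a,y)\ge0$, that is, $y\le L_r(a)$.

\emph{The floor is not constant.} Then $\ell=L_r$ on $[t_1,t_2]$, with $t_1<t_2<b$, and $\ell=y$ on $[t_2,b]$. If $t_1>a$, then $\lambda(a)>0$, so $\ell=y_0$ on $[a,t_1]$. The function $\Lambda(\cdot,y,b)$ is convex on $(y,b]$ and agrees with $\lambda$ on $[t_2,b]$. It vanishes at $t_2$ together with its derivative, so it is nonnegative on $(y,b]$.

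In both cases $\ell=\max(y_0,\min(y,L_r))$. In both cases, too, $\Lambda(x,y,b)\ge0$ for all $x\in[a,b)$ with $x>y$, and equality holds at some such $x$ if $y>y_0$.

By Lemma~\ref{l:sign}(2), $y\ge b\zeta(x/b)$ for these $x$, with equality at one of them if $y>y_0$. For $x\le y$ the inequality is automatic, since $b\zeta(x/b)<x$. Hence $y=Y(b)$ and $\ell=\ell_b$.

(3) If $b\le b_1$, the left side of \eqref{area} is at most $K_1<K$. Let $b>b_1$. Then $Y(b)=\eta_*b$ and $r_b=\rho_*/b^2$. Since $g$ is homogeneous of degree $-2$, $\ell_b$ takes the form \eqref{big}. Its area is
\[
b^2\int_{a/b}^1\Big(x-\max\big(y_0/b,\ \min(\eta_*,L_{\rho_*}(x))\big)\Big)\md x,
\]
which is strictly increasing in $b$. With existence and (2), this proves the claims of uniqueness. Since $a/b<x_*<1$ and $y_0<\eta_*b$, we have $\ell(a)<\eta_*b=\ell(b)$. So no constant floor is optimal.

(4) As $\sigma\downarrow0$, we have $p\to q/\alpha<1$ and $\Delta\to\infty$. A constant floor requires $(b-a)^2\le2K$. Since $\nu(x,y)\ge p/x$, it yields at most $(a+\sqrt{2K})/p$, which stays bounded.

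Now fix any $b\ge a+K/d_0$ and take $d\equiv K/(b-a)$. This pair is admissible. By \eqref{ng}, $\nu(t,t-d)\to q/(\alpha t)$ uniformly on $[a,b]$. Its dividends therefore tend to $(\alpha/q)\,a^{q/\alpha}b^{1-q/\alpha}$, which can be made arbitrarily large by the choice of $b$.
\end{proof}

\begin{Rem}
The model of \cite[Sec.~7.2]{AG} is $\mathrm dX_t=(\alpha X_t+\beta)(\mathrm dt+\varepsilon\md B_t)$. For $\alpha>0$, the shift $X+\beta/\alpha$ reduces it to ours, with $\sigma=\varepsilon\alpha$. So the classic solution can be improved there, for some data, exactly when $\alpha>q$ and $\varepsilon^2(\alpha-2q)<1$.
\end{Rem}

\begin{Rem}
For $K\le K_1$ we do not claim that \eqref{area} has only one solution. The optimal pairs are then obtained by comparing $J$ at its solutions.
\end{Rem}

\small
\begin{thebibliography}{Lo09}
\bibitem[AG]{AG} F.~Avram and D.~Goreac. A Pontryaghin maximum principle approach for the optimization of dividends/consumption of spectrally negative Markov processes, until a generalized draw-down time. arXiv:1812.08438, 2018.
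\bibitem[ALL]{ALL} F.~Avram, B.~Li and S.~Li. General drawdown of general tax model in a time-homogeneous Markov framework. arXiv:1810.02079, 2018.
\bibitem[APP]{APP} F.~Avram, Z.~Palmowski and M.~R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17:156--180, 2007.
\bibitem[AVZ]{AVZ} F.~Avram, N.~L. Vu and X.~Zhou. On taxed spectrally negative L\'evy processes with draw-down stopping. \emph{Insurance Math. Econom.} 76:69--74, 2017.
\bibitem[AY]{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, 90--115, 1979.
\bibitem[Ba]{Ba} F.~Bach. Submodular functions: from discrete to continuous domains. arXiv:1511.00394, 2015.
\bibitem[Da]{Da} J.~M. Danskin. \emph{The Theory of Max-Min}. Springer, 1967.
\bibitem[dF]{dF} B.~de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. \emph{Trans. XVth Internat. Congress of Actuaries} 2:433--443, 1957.
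\bibitem[JMZ]{JMZ} A.~I. Jordan, A.~M\"uhlemann and J.~F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.
\bibitem[LLZ]{LLZ} D.~Landriault, B.~Li and H.~Zhang. A unified approach for drawdown (drawup) of time-homogeneous Markov processes. \emph{J. Appl. Probab.} 54:603--626, 2017.
\bibitem[Le]{Le} J.~P. Lehoczky. Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.} 5:601--607, 1977.
\bibitem[Lo08]{Lo08} R.~L. Loeffen. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.} 18:1669--1680, 2008.
\bibitem[Lo09]{Lo09} R.~L. Loeffen. An optimal dividends problem with a terminal value for spectrally negative L\'evy processes with a completely monotone jump density. \emph{J. Appl. Probab.} 46:85--98, 2009.
\bibitem[Mi]{Mi} A.~Miele. Extremization of linear integrals by Green's theorem. In G.~Leitmann, editor, \emph{Optimization Techniques}. Academic Press, 1962.
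\bibitem[Se]{Se} S.~P. Sethi. Nearest feasible paths in optimal control problems: theory, examples, and counterexamples. \emph{J. Optim. Theory Appl.} 23:563--579, 1977.
\bibitem[SLG]{SLG} S.~E. Shreve, J.~P. Lehoczky and D.~P. Gaver. Optimal consumption for general diffusions with absorbing and reflecting barriers. \emph{SIAM J. Control Optim.} 22:55--75, 1984.
\bibitem[To]{To} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26:305--321, 1978.
\bibitem[WZ]{WZ} W.~Wang and X.~Zhou. General drawdown-based de Finetti optimization for spectrally negative L\'evy risk processes. \emph{J. Appl. Probab.} 55:513--542, 2018.
\end{thebibliography}
\end{document}
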